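# The Oracle Complexity of Rényi Fair Inference without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRényi trains a federated classifier with a penalty on the Rényi correlation between predictions and a sensitive attribute. Its stated guarantee is the usual stochastic rate $O(\epsilon^{-4})$, assuming that the second singular vector of the prediction–attribute table has a bounded derivative. We study the cost of removing this assumption. We consider soft classifiers in unrestricted dimension, with Lipschitz and smooth per-sample outputs and losses and with marginals bounded below. We count black-box evaluations of single samples. Let $d\ge4$ be the smaller of the numbers of classes and groups. We prove that every randomized algorithm needs $\Omega(\epsilon^{-5+16/(d^2-d+2)})$ evaluations to find an $\epsilon$-stationary point, even with identical clients. The rate $\epsilon^{-4}$ is therefore unattainable for $d\ge5$. We also give an algorithm that uses $O(\epsilon^{-5+16/(d^2-d+16)}\log(1/\epsilon))$ evaluations, improving on the $O(\epsilon^{-5})$ of stochastic composite optimization. The two exponents differ by $O(d^{-4})$.

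## 1 INTRODUCTION

Rényi correlation measures the dependence between a prediction and a sensitive attribute, and serves as a fairness regularizer for any number of classes and groups [Baharlouei et al., 2020]. It equals the second singular value of a normalized contingency table. Ma et al. [2025] brought this regularizer to federated learning (FL). Their Proposition 1 states that FedRényi reaches squared population gradient norm $\epsilon^2+O(1/n)$, up to a Jacobian estimation error, after $O(\epsilon^{-4})$ iterations on $n$ samples.

That proposition assumes that the second singular vector $\mathbf v_\theta$ has a bounded derivative in the model parameter $\theta$. The usual way to ensure this is a gap between the second and third singular values. However, the regularizer pushes the second singular value toward the third, and minimizers of spectral objectives often have repeated eigenvalues [Pataki, 1998]. This leads to our question: *how expensive is Rényi-regularized learning when singular values may collide?*

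The answer depends on the size of the table. With $C$ classes and $P$ groups, put
$$d=\min\{C,P\},\qquad q=\frac{d(d-1)}2-1 .$$
The number $q$ is the codimension of a collision of all $d-1$ nontrivial singular values.

**Contributions.** Under Assumptions 1 and 2 below:

- For $d\ge4$, every randomized black-box algorithm needs $\Omega(\epsilon^{-5+8/(q+2)})$ sample evaluations (Theorem 1). The algorithm may reuse samples freely.
- For $d\ge4$, $O(\epsilon^{-5+8/(q+9)}\log(1/\epsilon))$ evaluations suffice (Theorem 2). Both exponents are $5-16/d^2+O(d^{-3})$.
- For $d\ge3$ and a small spectral gap $\gamma$, no estimator can make the statistical term smaller in order than $\min\{n^{-1/2},(n\gamma)^{-1}\}$ (Proposition 1).

## 2 RELATED WORK

**Rényi fairness.** Baharlouei et al. [2020] introduced the regularizer, and Ma et al. [2025] federated it. Lowy et al. [2022] obtained a stochastic $O(\epsilon^{-4})$ guarantee by replacing it with the sum of the squared nontrivial singular values. Theorem 1 shows that the original regularizer admits no such guarantee in general.

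**Stochastic composite optimization.** For a convex Lipschitz function of a smooth expectation, the best bound we know is $O(\epsilon^{-5})$ evaluations [Tran-Dinh et al., 2020; Zhang and Xiao, 2022]. Our algorithm borrows the linearized subproblem from this literature [Drusvyatskiy and Paquette, 2019], recursive tracking from Fang et al. [2018], and a first-order correction of values from Zhang and Xiao [2022]. Its new step is to enumerate the possible tracking errors and measure the true one only once.

**Lower bounds.** For smooth stochastic problems, Arjevani et al. [2023] proved $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. The latter is the relevant comparison here. Song and Xu [2026] give lower bounds for zero-respecting variance-reduced methods in nonconvex–concave minimax optimization. Bounds for that larger class do not by themselves apply to a spectral penalty of fixed size. We use a chain of hidden coordinates, following Carmon et al. [2020] and Arjevani et al. [2023]. The mechanism that makes each link expensive is, to our knowledge, new.

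## 3 BACKGROUND AND MOTIVATION

**Notations.** Vectors and matrices carry the Euclidean norm, and derivatives carry the operator norm. Let $\mathbb S$ be the symmetric $(d-1)\times(d-1)$ matrices, and identify the traceless ones $\mathbb S_0$ isometrically with $\mathbb R^q$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $C$, $P$ and the regularization weight $\lambda>0$.

**Federated Rényi objective.** Samples $z=(x,y,s)$ follow the pooled distribution $\sum_k\gamma_k\mathcal P_k$ of the clients. A soft classifier outputs a probability vector $f_\theta(x,s)\in\mathbb R^C$ and incurs loss $\ell(\theta;z)$. Define
$$J(\theta;z)=f_\theta(x,s)e_s^\top,\qquad J(\theta)=\mathbb E J(\theta;z),\qquad L(\theta)=\mathbb E\ell(\theta;z).$$
Let $u(c)$ and $r(p)$ be the row and column sums of $J(\theta)$, and let $Q_\theta(c,p)=J(\theta)_{cp}/\sqrt{u(c)r(p)}$. The objective is
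$$F(\theta)=L(\theta)+\lambda\,\sigma_2(Q_\theta)^2 .$$
This agrees with the population objective of Ma et al. whenever clients have equal group proportions. In our lower bounds the clients are identical.

**Assumption 1.** *For every $z$, the maps $\theta\mapsto f_\theta(x,s)$ and $\theta\mapsto\ell(\theta;z)$ are 1-Lipschitz and have 1-Lipschitz derivatives. Also $\ell\ge0$ and $L(0)\le2$.*

**Assumption 2.** *For all $\theta,c,p$, we have $u(c)\ge1/(2C)$ and $r(p)\ge1/(2P)$.*

**Stationarity.** Since $F$ may have kinks, we call $\theta$ *$\epsilon$-stationary* if some $\theta'$ with $\|\theta'-\theta\|\le\epsilon$ satisfies $\operatorname{dist}(0,\partial F(\theta'))\le\epsilon$. This is the standard notion for weakly convex functions. It is implied by $\|\nabla F(\theta)\|\le\epsilon$, so our lower bounds also apply to that criterion.

**Oracle.** Let $z_1,z_2,\dots$ be i.i.d. An *evaluation* $(\theta,i)$ returns $y_i$, $s_i$, and the values and derivatives at $\theta$ of the classifier and the loss on $z_i$. The algorithm has no other access to the model or the data. Let $\mathsf T(\epsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2, in every dimension.

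Without the regularizer, $O(\epsilon^{-3})$ evaluations suffice [Fang et al., 2018].

## 4 RÉNYI-REGULARIZED LEARNING WITHOUT A GAP

### 4.1 THE OBJECTIVE AS A LARGEST EIGENVALUE

Suppose $P\le C$; otherwise transpose the table. The top right singular vector of $Q$ is $(\sqrt{r(p)})_p$. Gram–Schmidt gives an orthonormal basis $V_r$ of its complement that is smooth in $r$. Thus $J\mapsto\lambda V_r^\top Q^\top QV_r$ is smooth near the compact set of tables allowed by Assumption 2. Multiplying by a cutoff gives a known, smooth, compactly supported map $\Phi:\mathbb R^{C\times P}\to\mathbb S$ such that
$$F(\theta)=L(\theta)+\lambda_{\max}(M(\theta)),\qquad M=\Phi\circ J. \tag{1}$$

Fix a constant $\Lambda\ge1$ that bounds $\|\Phi'\|$ and $\|\Phi''\|$, and for which the first-order Taylor remainders of $L$ and $M$ at displacement $e$ have norms summing to at most $\Lambda\|e\|^2$.

By (1), $F$ is a maximum of uniformly smooth functions, so its directional derivative is the support function of $\partial F$. A unit direction with derivative at most $-a$ therefore shows that $\operatorname{dist}(0,\partial F)\ge a$.

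### 4.2 LOWER BOUNDS

#### 4.2.1 Instance Design

The instance is a sequence of about $1/\epsilon$ locks. A lock opens when a dial $Z\in\mathbb S_0$ is near a secret value $a_t$, and opening it reveals the next direction of descent. The Rényi penalty is a cone with apex at $a_t$, so no wrong setting is stationary. However, $a_t$ enters the table only through a small shift in the mean of a noisy term. An algorithm must either estimate this shift or try many settings.

**Secrets.** Let $\eta>0$ be small, and set
$$N=\lfloor1/\eta\rfloor,\qquad w=\lceil\eta^{-4/(q+2)}\rceil,\qquad D=\lceil4\eta^{-4}\rceil w^q .$$
For $t\le N$, draw $\pi_t\in[D]$ and $a_t\in2\eta\{1,\dots,w\}^q$ uniformly and independently. The parameter is $\theta=(\phi,Z)\in\mathbb R^{N\times D}\times\mathbb S_0$. Its hidden coordinates are $h_t=\phi_{t,\pi_t}$.

**Building blocks.** Let $\omega$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define
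$$G_t=\omega\Big(\sum_{i<t}(2-h_i)_+^2\Big),\quad \zeta_t=\omega(2h_t-1),\quad b_t=\omega\Big(\frac{\|Z-a_t\|^2}{\eta^2}\Big),\quad \chi=\omega\Big(\frac{\eta^2\|\theta\|^2-1}3\Big).$$

Let $\psi$ vanish on $(-\infty,\eta]$, with $\psi'=1$ on $[2\eta,2]$, $\psi'=0$ on $[3,\infty)$, and $\psi'$ interpolated linearly in between. Let $\beta(h)=\eta\beta_0(h/\eta)$, where $\beta_0\ge0$ is fixed, smooth and compactly supported. We require $\beta_0'\ge0$ on $(-\infty,2]$, $\beta_0'=1$ on $[-1,2]$, and $\beta_0'\ge-1/2$ everywhere. The chain is
$$R(\theta)=\sum_{t=1}^N G_t\,\big[\psi(h_t)+b_t\,\beta(h_t)\big].$$

**Data and model.** The label $y$, the attribute $s$ and the vectors $\xi_1,\dots,\xi_N\in\{\pm1\}^q$ are independent. Both $y$ and $s$ are uniform, and $\xi_t$ has independent coordinates and mean $\eta a_t$. The feature is $x=(y,\xi)$. Put
$$S(\theta;\xi)=\chi\Big(\eta Z-\sum_tG_t\zeta_t\xi_t\Big)\in\mathbb S_0,\qquad \Gamma=2+\sqrt q .$$
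Let $U\in\mathbb R^{C\times(d-1)}$ and $V\in\mathbb R^{P\times(d-1)}$ have orthonormal columns orthogonal to the all-ones vector. For a small constant $\kappa$, set
$$f_\theta(x,s)_c=\frac1C+\kappa\sqrt{\frac PC}\,\big[U(\Gamma I+S(\theta;\xi))V^\top\big]_{cs}+\kappa^3\eta\chi R\,\Big(\mathbb 1[c=y]-\frac1C\Big). \tag{2}$$
The loss is the error probability plus two weight penalties. With $\phi_-=\max(-\phi,0)$,
$$\ell(\theta;z)=1-f_\theta(x,s)_y+\kappa\sqrt{1+\eta^2\|\theta\|^2}+\kappa\eta\sqrt{\eta^2+\|\phi_-\|^2}. \tag{3}$$

#### 4.2.2 Theoretical Analysis

**Theorem 1** (Lower bound on evaluations). *For $d\ge4$ and all sufficiently small $\epsilon$,*
$$\mathsf T(\epsilon)=\Omega\big(\epsilon^{-5+8/(q+2)}\big).$$
*The hard instances have identical clients, uniform marginals, and parameter dimension $O(\epsilon^{-9})$.*

**Remark 1.** For $d\ge5$ the exponent exceeds 4. Thus no method with a bounded number of evaluations per iteration attains the $O(\epsilon^{-4})$ rate of Ma et al. once the assumption on $\mathbf v_\theta$ is dropped. Our instances violate that assumption, so the theorem does not contradict their proposition. With growing batches, it bounds total work and not iterations.

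**Remark 2.** With uniform marginals, $F$ is a convex Lipschitz function of the expectation $(L,J)$. Letting $d$ grow shows that the exponent 5 of Tran-Dinh et al. [2020] and Zhang and Xiao [2022] is the smallest one valid for all inner dimensions.

The statistical term of Ma et al. also depends on the gap.

**Proposition 1** (Lower bound on samples). *Let $d\ge3$. There is a constant $c>0$ such that the following holds for all $n\ge1$ and $0<\gamma\le c$. There are two instances with $\theta\in\mathbb R$, sharing a known classifier and loss, that satisfy Assumptions 1 and 2 and have $\sigma_2(Q_\theta)-\sigma_3(Q_\theta)\ge\gamma$ for all $\theta$. If*
$$\epsilon^2\le c\min\{n^{-1/2},(n\gamma)^{-1}\},$$
*then every estimator based on $n$ samples fails to be $\epsilon$-stationary with probability at least $0.4$ on one of them.*

### 4.3 A NEARLY MATCHING ALGORITHM

#### 4.3.1 Algorithm Design

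Existing methods track the table to accuracy about $\epsilon^2$ along the whole trajectory. We track it $w$ times less accurately. Over a short stretch, the tracking error acts as a fixed unknown offset in $M$. Only its traceless part matters, which leaves $O(w^q)$ candidates.

We try to descend under each candidate. A long descent is real progress even if the candidate is wrong. If every candidate gets stuck, one accurate measurement identifies a stopping point that is stationary.

Let $\delta$ be a small constant multiple of $\epsilon$, let $A$ be a large constant, and put $\iota=A\log(1/\delta)$. In this part,
$$w=\lceil\delta^{-4/(q+9)}\rceil,\qquad \nu=\lceil5\Lambda w\rceil,\qquad m=\lceil1/(\delta w^3)\rceil,$$
$$n_0=\iota\delta^{-4}w^{-2},\qquad n_1=\iota mw^2\delta^{-2},\qquad n_2=\iota w^4 .$$
Sample sizes are rounded up, and $\operatorname{avg}_n$ denotes an average over $n$ fresh samples. Let $\mathcal W$ be a $\delta^2$-net of size $O(w^q)$ in the ball of radius $\Lambda w\delta^2$ in $\mathbb S_0$.

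The algorithm keeps a center $\bar\theta$ and estimates $\bar J,\bar J',\bar L'$ at that center. A **trial** for $W\in\mathcal W$ starts at $\bar\theta$. At its current point $\theta$ it computes
$$\begin{aligned}
\hat J&=\bar J+\bar J'(\theta-\bar\theta)+\operatorname{avg}_{n_2}\big[J(\theta;z)-J(\bar\theta;z)-J'(\bar\theta;z)(\theta-\bar\theta)\big],\\
\hat J'&=\bar J'+\operatorname{avg}_{n_2}\big[J'(\theta;z)-J'(\bar\theta;z)\big],\\
\hat L'&=\bar L'+\operatorname{avg}_{n_2}\big[\ell'(\theta;z)-\ell'(\bar\theta;z)\big].
\end{aligned}$$
It then minimizes the convex model
$$\hat F(e)=\hat L'e+\lambda_{\max}\big(\Phi(\hat J)-W+\Phi'(\hat J)\hat J'e\big)$$
over $\|e\|\le\delta$. If the minimum is at most $\hat F(0)-5\Lambda\delta^2$, the trial steps to $\theta+e$ for a minimizer $e$. Otherwise it *halts*. It *succeeds* after $\nu$ steps.

**Algorithm 1** (Offset elimination). Set $\bar\theta=0$. For epochs $i=0,1,2,\dots$:

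1. If $w^2$ divides $i$, reset $\bar J=\operatorname{avg}_{n_0}J(\bar\theta;z)$.
2. Store $(\theta_0,\bar J_0)=(\bar\theta,\bar J)$, and mark every $W\in\mathcal W$ live.
3. Repeat $m$ times:
   - Set $\bar J'=\operatorname{avg}_{n_1}J'(\bar\theta;z)$ and $\bar L'=\operatorname{avg}_{n_1}\ell'(\bar\theta;z)$.
   - Run trials for live candidates until one succeeds. When the trial for $W$ halts, store its last point as $\theta_W$ and mark $W$ dead.
   - If all candidates are dead, compute $\tilde J=\operatorname{avg}_{\iota\delta^{-4}}J(\theta_0;z)$. **Return** $\theta_W$ for the $W$ nearest to the traceless part of $\Phi(\bar J_0)-\Phi(\tilde J)$.
   - Otherwise make a *move* to the endpoint $\theta^+$ of the successful trial: add $\operatorname{avg}_{n_1}[J(\theta^+;z)-J(\bar\theta;z)]$ to $\bar J$, and set $\bar\theta=\theta^+$.

The algorithm aborts once it has made more than $(2+\lambda)/(w\delta^2)$ moves.

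#### 4.3.2 Theoretical Analysis

**Theorem 2** (Upper bound on evaluations). *Let $d\ge4$, let Assumptions 1 and 2 hold, and let $\epsilon$ be sufficiently small. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point. In any parameter dimension, its number of evaluations is*
$$O\big(\epsilon^{-5+8/(q+9)}\log(1/\epsilon)\big).$$

**Remark 3.** The two exponents differ by $56/((q+2)(q+9))$. Some values, rounded outward, are:

| $d$ | $q$ | Lower exponent | Upper exponent |
|---|---|---|---|
| 5 | 9 | 4.272 | 4.556 |
| 10 | 44 | 4.826 | 4.850 |
| 20 | 189 | 4.958 | 4.960 |

## 5 CONCLUSION

In our oracle model, Rényi-regularized learning without a spectral gap has a complexity exponent strictly between 4 and 5 whenever there are at least five classes and five groups. Its distance from 5 is $16/d^2$ to leading order. We have not determined the exact exponent for a fixed $d$, and our results do not address communication cost.

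# Supplementary Material

## A PROOFS FOR SECTION 4.2

Implied constants do not depend on $\kappa$ or $\eta$. We first fix $\kappa$ small and then take $\eta$ small. Since $q\ge5$, we have $w\eta\to0$.

### A.1 Proof of Theorem 1

We use two lemmas, proved below.

**Lemma 1.** *Every instance (2)–(3) satisfies Assumptions 1 and 2 and has uniform marginals. With $a(h)=\sum_tG_t\zeta_ta_t$,*
$$\begin{aligned}F(\theta)={}&1-\tfrac1C+\kappa\sqrt{1+\eta^2\|\theta\|^2}+\kappa\eta\sqrt{\eta^2+\|\phi_-\|^2}\\&+\lambda\kappa^2\big(\Gamma+\eta\chi\,\lambda_{\max}(Z-a(h))\big)^2-\kappa^3\big(1-\tfrac1C\big)\eta\chi R .\end{aligned}\tag{4}$$
*Moreover, $\eta R=O(1)$, $\|\nabla_ZR\|=O(1)$, and $\|a\|+\|a'\|=O(w\eta)$.*

**Lemma 2.** *If $\operatorname{dist}(0,\partial F(\theta))<\kappa^3\eta/5$, then $\|\theta\|<1/\eta$ and $h_t\ge2$ for every $t$.*

Take $\eta=6\epsilon/\kappa^3$. Consider an algorithm with $T$ evaluations, and let it query its output forever afterwards. Say that a query $\theta$ *hits lock $t$* if
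$$\|\theta\|\le2/\eta\quad\text{and}\quad\big(h_t>\eta\ \text{ or }\ \|Z-a_t\|<\eta\big).$$
Let $\tau_0=1$, and let $\tau_t$ be the first index at least $\tau_{t-1}$ whose query hits lock $t$, with $\tau_t=\infty$ if there is none. By Lemma 2, an $\epsilon$-stationary point hits every lock. Success therefore implies $\tau_N\le T+1$.

**What a miss reveals.** Suppose a query misses lock $t$. If $\|\theta\|>2/\eta$, then $\chi$ vanishes nearby and the answer involves no secret. Otherwise $h_t\le\eta$ and $\|Z-a_t\|\ge\eta$. Then $\psi(h_t)$, $b_t$, $1-\zeta_t$ and all $G_i$ with $i>t$ vanish together with their gradients.

Let $\mathcal F_{t-1}$ be generated by the algorithm's coins, all labels and attributes, the secrets $(\pi_i,a_i)_{i<t}$, and the vectors $(\xi_i)_{i<t}$ of all samples. The answer to a miss is thus a known function of the query, of $\mathcal F_{t-1}$, and of the queried sample's $\xi_t$. Each query before $\tau_{t-1}$ misses some lock $i<t$. Hence $\tau_{t-1}$ and the query at that time are $\mathcal F_{t-1}$-measurable.

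**Each lock takes many queries.** Condition on $\mathcal F_{t-1}$, with $\tau_{t-1}<\infty$. Simulate the next $m_0$ queries, answering each by the formula for a miss of lock $t$. The simulated and real queries agree up to and including the first hit. The simulation reads at most $m_0$ copies of $\xi_t$, which are i.i.d. given $a_t$.

Replace these copies by vectors of fair signs. A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a fair sign, and $\|\eta a_t\|^2\le4qw^2\eta^4$. By Pinsker's inequality, the replacement changes any probability by at most $\sqrt{2qm_0w^2\eta^4}$.

After the replacement, the queries are independent of $(\pi_t,a_t)$. A fixed $Z$ is within distance less than $\eta$ of at most one grid point. A vector of norm at most $2/\eta$ has at most $4\eta^{-4}$ coordinates above $\eta$. So each query hits with probability at most $2w^{-q}$, and
$$\mathbb P\big[\tau_t<\tau_{t-1}+m_0\mid\mathcal F_{t-1}\big]\le2m_0w^{-q}+\sqrt{2qm_0w^2\eta^4}.$$
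Since $w^{q+2}\eta^4=O(1)$, this is at most $1/20$ for $m_0=\lfloor cw^q\rfloor$ with $c$ a small constant.

**Conclusion.** By Markov's inequality, with probability at least $0.9$ at most $N/2$ locks have $\tau_t<\tau_{t-1}+m_0$. On that event $\tau_N\ge1+Nm_0/2$. An algorithm that succeeds with probability $2/3$ on every instance must therefore have
$$T\ge Nm_0/2=\Omega\big(\eta^{-1-4q/(q+2)}\big)=\Omega\big(\epsilon^{-5+8/(q+2)}\big).$$
The dimension is $ND+q=O(\epsilon^{-9})$. ∎

### A.2 Proof of Lemma 1

The function $g_t=\sum_{i<t}(2-h_i)_+^2$ has a 2-Lipschitz gradient of norm $2\sqrt{g_t}$. Since $\omega$ is constant on $[1,\infty)$, each $G_t$ has a bounded and Lipschitz gradient, uniformly in $t$.

If $G_t\zeta_t$ or $G_tb_t\beta(h_t)$ is nonzero, then $h_i>1$ for all $i<t$ and $h_t<1$. At any point this holds for at most one $t$. These functions are nonnegative, so their gradients vanish wherever they do. Summing either family over $t$, with bounded coefficients, therefore changes the bounds on the value, the gradient and its Lipschitz constant by only a constant factor.

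It follows that $\|S(\theta;\xi)\|\le\Gamma$, and that $S$ has a bounded and Lipschitz derivative. The bounds on $a$ and $a'$ follow in the same way. Also $\sum_tG_tb_t\beta(h_t)$ has value $O(\eta)$, gradient $O(1)$, and gradient Lipschitz constant $O(1/\eta)$.

For $\sum_tG_t\psi(h_t)$, the value and gradient are $O(N)$. Almost everywhere, its Hessian is $\operatorname{diag}(G_t\psi''(h_t))$, of operator norm $O(1/\eta)$, plus $N$ terms of norm $O(1)$. Hence $\eta\chi R$ is bounded and has a bounded and Lipschitz gradient. The two penalties in (3) have gradients whose norms and Lipschitz constants are at most $\kappa$. For small $\kappa$, (2) is therefore a probability vector and Assumption 1 holds.

Taking expectations in (2) gives uniform marginals and
$$Q_\theta=\frac{\mathbf 1\mathbf 1^\top}{\sqrt{CP}}+\kappa\,U\big(\Gamma I+\eta\chi(Z-a(h))\big)V^\top .$$
The matrix between $U$ and $V^\top$ is positive semidefinite with eigenvalues at most $2\Gamma$, and $2\kappa\Gamma<1$. This gives the Rényi term in (4). The middle term of (2) contributes nothing to $L$, because $y$ is uniform and independent of $(s,\xi)$, and $U^\top\mathbf 1=0$. ∎

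### A.3 Proof of Lemma 2

Each $G_t$ is nondecreasing in $h$. Each bracket in $R$ is nonnegative, and $\psi'+b_t\beta'\ge0$. So $R$ is nondecreasing in every coordinate of $\phi$.

Suppose that $\|\theta\|\ge1/\eta$ or that some $h_t<2$. We exhibit a unit direction along which (4) has derivative at most $-\kappa^3\eta/5$.

**Case 1: $\|\theta\|\ge1/\eta$.** Obtain $\theta^\circ$ from $\theta$ by zeroing the hidden coordinates with $|h_t|\le4$. Then $\|\theta^\circ\|^2\ge\|\theta\|^2-16N\ge\|\theta\|^2/2$. Move along $-\theta^\circ/\|\theta^\circ\|$.

The first penalty has derivative at most $-\kappa\eta/2$, and the second does not increase. The functions $G_t$, $\zeta_t$, $\psi(h_t)$ and $\beta(h_t)$ have derivative zero in this direction. Since $\|\nabla\chi\|=O(\eta)$, Lemma 1 bounds the derivatives of the last two terms by $O(\kappa^2\eta)$. This suffices for small $\kappa$.

In the remaining cases $\|\theta\|<1/\eta$, so $\chi=1$ nearby.

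**Case 2: $Z\ne a(h)$.** Move $Z$ straight toward $a(h)$. A traceless symmetric matrix $X$ of size $d-1$ satisfies $\lambda_{\max}(X)\ge\|X\|/(2d)$. By homogeneity, the Rényi term has derivative at most $-\lambda\kappa^2\Gamma\eta/d$. The last term contributes $O(\kappa^3\eta)$, and the first penalty contributes at most $\kappa\eta^2\|a(h)\|$. This again suffices.

In the last two cases only $\phi$ moves, so the Rényi term has derivative $O(\eta\|a'\|)=o(\eta)$.

**Case 3: $\|\phi_-\|\ge\eta$.** Move along $\phi_-/\|\phi_-\|$. The second penalty has derivative at most $-\kappa\eta/\sqrt2$. The first penalty and the last term do not increase.

**Case 4: $Z=a(h)$ and $\|\phi_-\|<\eta$.** Let $t$ be the first index with $h_t<2$. Then $G_t=1$ and $h_t>-\eta$. If $h_t\le1/2$, then $a(h)=a_t$, so $b_t=1$ and $\psi'(h_t)+\beta'(h_t)\ge1/2$. If $h_t>1/2$, then $\psi'(h_t)=1$ and $\beta'(h_t)=0$. In both situations $\partial R/\partial h_t\ge1/2$.

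Now increase $h_t$. The penalties contribute at most $2\kappa\eta^2$, so the derivative is at most $-\kappa^3\eta/4+o(\eta)$. ∎

### A.4 Proof of Proposition 1

Let $\mu=1/(10\sqrt n)$ and $g=\max\{\mu,\gamma/(2\kappa)\}$, where $\gamma\le2\kappa$. Let $y$ and $s$ be uniform and independent. The feature is an independent sign $\xi$ with mean $\mu$ in the first instance and $-\mu$ in the second.

Use the first two terms of (2), with two-column matrices $U$ and $V$, with $\Gamma=3$, and with
$$S(\theta;\xi)=\begin{pmatrix}\tanh(\sqrt g\,\theta)-\xi&g\\ g&\xi-\tanh(\sqrt g\,\theta)\end{pmatrix}.$$
Let $\ell=1-f_\theta(x,s)_y+\kappa\sqrt{1+g\theta^2}$. Both assumptions hold for small $\kappa$, which we now fix.

In the first instance write $t=\sqrt g\,\theta$ and $\alpha=\tanh t-\mu$. The second and third singular values are $\kappa(3\pm\sqrt{\alpha^2+g^2})$, so the gap is at least $\gamma$. Moreover,
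$$\frac{F'(\theta)}{\sqrt g}=\frac{\kappa t}{\sqrt{1+t^2}}+2\lambda\kappa^2\big(3+\sqrt{\alpha^2+g^2}\big)\frac{\alpha}{\sqrt{\alpha^2+g^2}}\operatorname{sech}^2t .$$

Let $t\le c_1\mu$ for a small constant $c_1\le1/2$. Then $\alpha\le-\mu/2$, so $\alpha/\sqrt{\alpha^2+g^2}\le-\mu/(3g)$. For $t\ge-1$, the second term is $-\Omega(\mu/g)$ and the first is at most $\kappa c_1\mu/g$. For $t<-1$, the second term is negative and the first is at most $-\kappa/\sqrt2$.

Hence $F'(\theta)\le-c_2\mu/\sqrt g$ whenever $\theta\le c_1\mu/\sqrt g$. If $\epsilon<\min\{c_1,c_2\}\mu/\sqrt g$, every $\epsilon$-stationary point is positive. By symmetry, every such point of the second instance is negative.

By Pinsker's inequality, the two sample laws are within total variation $\sqrt{2n}\,\mu<0.2$. So an estimator fails with probability at least $0.4$ on one of them. Finally, $\mu^2/g=\Omega(\min\{n^{-1/2},(n\gamma)^{-1}\})$. ∎

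## B PROOFS FOR SECTION 4.3

Since $q\ge5$, we have $w\to\infty$ and $\delta w^3\to0$ as $\delta\to0$. For an epoch, define
$$E_0=\bar J_0-J(\theta_0),\qquad B_0=\Phi'(J(\theta_0))E_0 .$$
For $B\in\mathbb S$, write $F_B=L+\lambda_{\max}(M+B)$.

### B.1 Proof of Theorem 2

We use two lemmas, proved below.

**Lemma 3.** *For large $A$ and small $\delta$, the following hold with probability at least $2/3$. In every epoch, $\|E_0\|\le w\delta^2$. Every set of estimates formed in a trial satisfies*
$$\|\Phi(\hat J)-M(\theta)-B_0\|\le\delta^2,\qquad \|\Phi'(\hat J)\hat J'-M'(\theta)\|+\|\hat L'-L'(\theta)\|\le\delta. \tag{5}$$
*If $\tilde J$ is computed, then $\|\tilde J-J(\theta_0)\|\le\delta^2$.*

**Lemma 4.** *Assume (5) in a trial for $W$, and put $B=B_0-W$. Each step decreases $F_B$ by at least $\delta^2$. If the trial halts and $B$ is within $O(\delta^2)$ of a multiple of $I$, then the halting point is $O(\delta)$-stationary for $F$.*

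**Correctness.** Work on the event of Lemma 3. For every candidate, $\|B\|\le2\Lambda w\delta^2$, and so $|F_B-F|\le2\Lambda w\delta^2$. By Lemma 4, a move decreases $F$ by at least $\nu\delta^2-4\Lambda w\delta^2\ge w\delta^2$. Since $F\ge0$ and $F(0)\le2+\lambda$, the algorithm does not abort. It therefore reaches an epoch in which every candidate dies.

In that epoch,
$$\Phi(\bar J_0)-\Phi(\tilde J)=B_0+O(\delta^2+\|E_0\|^2)=B_0+O(\delta^2).$$
The traceless part of $B_0$ lies within $\delta^2$ of $\mathcal W$. For the selected $W$, the matrix $B_0-W$ is thus within $O(\delta^2)$ of a multiple of $I$. By Lemma 4, $\theta_W$ is $O(\delta)$-stationary, and hence $\epsilon$-stationary for a suitable constant $\delta/\epsilon$.

**Cost.** There are $O(1/(w\delta^2))$ moves, hence $O(w^2/\delta)$ epochs and $O(1/\delta)$ resets. A trial costs $O(\nu n_2)=O(\iota w^5)$, and at most $O(w^q)$ trials halt in each epoch. The totals are:

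| Source | Evaluations |
|---|---|
| Resets | $O(\iota\delta^{-5}w^{-2})$ |
| Moves and derivatives at centers | $O(\iota\delta^{-5}w^{-2})$ |
| Halted trials | $O(\iota w^{q+7}\delta^{-1})$ |
| Successful trials | $O(\iota w^4\delta^{-2})$ |
| Final measurement | $O(\iota\delta^{-4})$ |

By the choice of $w$, each entry is $O(\iota\delta^{-5+8/(q+9)})$. ∎

### B.2 Proof of Lemma 3

We use the following inequality [Pinelis, 1994, Theorem 3.5]. If a Hilbert-space martingale $X_j$ starts at zero and its increments have norms at most $c_j$, then
$$\mathbb P\Big[\max_j\|X_j\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).$$
It also applies to our derivative estimates. Their output dimension is fixed, so their operator and Hilbert–Schmidt norms agree up to constants.

All samples are fresh. Because of the abort rule, the algorithm forms only $\operatorname{poly}(1/\delta)$ averages. Every point of a trial is within $\nu\delta=O(w\delta)$ of its center. Assumption 1 therefore bounds per-sample differences by $O(w\delta)$ and per-sample Taylor remainders by $O(w^2\delta^2)$.

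A union bound shows that, with probability at least $2/3$, each error below is at most $O(A^{-1/2})$ times the listed size.

| Error | Size |
|---|---|
| A reset | $w\delta^2$ |
| Sum of move errors since the last reset (at most $mw^2$ moves) | $w\delta^2$ |
| Sum of move errors since the epoch began (at most $m$ moves) | $\delta^2$ |
| $\bar J'$, $\bar L'$, and the averages in $\hat J'$ and $\hat L'$ | $\delta/w$ |
| The average in $\hat J$, and $\tilde J$ | $\delta^2$ |

For large $A$ this gives the claims about $E_0$ and $\tilde J$. The error of $\bar J'$ enters $\hat J$ multiplied by $O(w\delta)$, so
$$\hat J=J(\theta)+E_0+O(A^{-1/2}\delta^2).$$
Within an epoch, $\|J(\theta)-J(\theta_0)\|\le m\nu\delta=O(w^{-2})$. Taylor's theorem then gives
$$\Phi(\hat J)=M(\theta)+B_0+O\big(w\delta^2(w^{-2}+w\delta^2)\big)+O(A^{-1/2}\delta^2).$$
This proves the first part of (5). The left side of the second part is $O(w\delta^2+\delta/w)=o(\delta)$. ∎

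### B.3 Proof of Lemma 4

The function $\lambda_{\max}$ is 1-Lipschitz. By (5) and the choice of $\Lambda$, every $e$ satisfies
$$\big|F_B(\theta+e)-F_B(\theta)-\hat F(e)+\hat F(0)\big|\le2\delta^2+\delta\|e\|+\Lambda\|e\|^2. \tag{6}$$
For $\|e\|\le\delta$ the right side is at most $4\Lambda\delta^2$. An accepted step therefore decreases $F_B$ by at least $\Lambda\delta^2\ge\delta^2$.

If the trial halts, convexity gives $\hat F(e)\ge\hat F(0)-5\Lambda\delta\max\{\delta,\|e\|\}$ for every $e$. Under the hypothesis on $B$, the difference $F_B-F$ is constant up to $O(\delta^2)$. Together with (6), this gives a constant $A'$ such that
$$F(\theta+e)\ge F(\theta)-A'(\delta^2+\|e\|^2)\qquad\text{for all }e .$$
Let $e^*$ minimize $F(\theta+e)+2A'\|e\|^2$. Comparison with $e=0$ gives $\|e^*\|\le\delta$. Optimality gives $-4A'e^*\in\partial F(\theta+e^*)$. Hence $\theta$ is $O(\delta)$-stationary. ∎
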